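# One-Dimensional Projections Suffice for Learning Halfspaces with Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneous halfspaces with Tsybakov noise are learnable in polynomial time when the examples have sub-exponential tails and every three-dimensional projection has density at least $L$ near the origin and at most $U$ everywhere. We ask what happens when only the one-dimensional projections satisfy these bounds. *We show that the problem remains solvable in polynomial time, but the ratio $U/L$ moves into the exponent.*

For noise parameter $\alpha$, our algorithm learns the target within error $\epsilon$ from a number of samples that is polynomial in the dimension $d$ and scales as $\epsilon^{-(U/L)(2-\alpha)/\alpha}$. For Massart noise of constant rate, we give an algorithm that uses $\widetilde O(d\,\epsilon^{-U/L})$ samples. *A Statistical Query lower bound matches both exponents of $1/\epsilon$*, although the information-theoretic exponents do not depend on $U/L$. The ratio arises from a geometric inequality with a sharp exponent: two halfspaces at angle $\theta$ disagree on mass $\Omega(\theta^{U/L})$.

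## 1 Introduction

This paper determines the cost of learning noisy halfspaces when only the one-dimensional projections of the data are assumed to be regular. We begin with the model and the assumptions under which it is known to be tractable.

### 1.1 Background

For $w\in\mathbb R^d$, let $h_w(x)=\mathrm{sign}(\langle w,x\rangle)$ be the corresponding homogeneous halfspace.

**Definition 1.1** (Tsybakov and Massart Noise [Tsy04, MN06]). Let $f=h_{w^*}$ for an unknown unit vector $w^*$. An example $(x,y)\sim\mathcal D$ is generated by drawing $x\sim\mathcal D_x$ and flipping the label $f(x)$ with an unknown probability $\eta(x)$.

- For $\alpha\in(0,1)$, the noise is *$(\alpha,A)$-Tsybakov* if $\Pr[\eta(x)\ge 1/2-t]\le A\,t^{\alpha/(1-\alpha)}$ for all $0<t\le1/2$.
- It is *$\eta$-Massart* if $\eta(x)\le\eta<1/2$ everywhere. We regard this as the case $\alpha=1$.

The learner must output a hypothesis $h$ that is *$\epsilon$-close* to $f$, meaning $\Pr[h(x)\ne f(x)]\le\epsilon$.

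Without computational constraints, $\widetilde O(d\,\epsilon^{-(2-\alpha)/\alpha})$ samples suffice for every marginal $\mathcal D_x$ [MN06, HWX26]. Efficient Statistical Query (SQ) algorithms need assumptions on the marginal [DK22, NT22]. Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis [DKKTZ20] work with the following ones.

**Definition 1.2** (Well-Behaved Distributions [DKKTZ20]). The marginal $\mathcal D_x$ is *$(k,L,R,U,\beta)$-well-behaved* if:

1. each $k$-dimensional orthogonal projection has a density that is at most $U$ everywhere and at least $L$ on the centered ball of radius $R$; and
2. $\Pr[|\langle u,x\rangle|\ge t]\le e^{1-t/\beta}$ for all unit vectors $u$ and all $t>0$.

For $k=3$ and isotropic marginals, they give an efficient learner with sample complexity $\beta^4(dUA/(RL\epsilon))^{O(1/\alpha)}$. Related algorithms take $k=2$ [DKTZ20a, DKTZ20b, ZL21, LZ24]. Two dimensions look indispensable, because a candidate vector and the target span a plane. These analyses use the lower bound $L$ in that plane to find mass in the *wedge* where the two halfspaces disagree.

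For $k=1$, no planar density bound is available. For instance, the uniform distribution on an annulus is well-behaved for $k=1$, yet it has no mass near the origin. It is not even evident that the definition forces every wedge to have positive mass. This leads to our question:

> *Do one-dimensional projections suffice for efficient learning? If so, at what cost?*

### 1.2 Our Contributions

Throughout, we write $\kappa=U/L$. The notation $\widetilde O$ hides constants and powers of $\log(d/(\epsilon\delta))$ that depend only on $L,R,U,\beta,\alpha,A$. Our algorithms do not assume isotropy.

**Theorem 1.3** (Learning with Tsybakov Noise). *Let $\mathcal D_x$ be $(1,L,R,U,\beta)$-well-behaved and let the noise be $(\alpha,A)$-Tsybakov. There is an algorithm that draws*
$$N=\widetilde O\Big(d^{\,5+4/\alpha}\,(d^3/\epsilon)^{\kappa(2-\alpha)/\alpha}\Big)$$
*samples, runs in time $\mathrm{poly}(N,d)$, and with probability $1-\delta$ outputs a halfspace that is $\epsilon$-close to $f$.*

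For Massart noise, a different algorithm makes the dependence on the dimension nearly linear.

**Theorem 1.4** (Learning with Massart Noise). *For the same marginals and $\eta$-Massart noise, the same guarantee holds with*
$$N=\widetilde O(d\,\epsilon^{-\kappa})\cdot(1-2\eta)^{-O(\kappa)}.$$

For $k=3$, the parameters $U$ and $L$ appear only in the base of the complexity bound. For $k=1$, SQ algorithms cannot keep their ratio out of the exponent.

**Theorem 1.5** (SQ Lower Bound, Informal). *For all $1<\kappa_0<\kappa$, there are parameters with $U/L=\kappa$ for which the following holds. For every $\alpha\in(0,1]$, every small $c>0$, and $d\ge\epsilon^{-c}$, an SQ learner needs either $2^{\Omega(d^c)}$ queries or query accuracy corresponding to $d^{1-c}\epsilon^{-\kappa_0(2-\alpha)/\alpha}$ samples.*

Theorem 6.1 is the formal statement. The algorithm of Theorem 1.3 is an SQ algorithm. Taking $d=\epsilon^{-c}$ with $c$ small, we conclude that the best exponent of $1/\epsilon$ for efficient SQ learners, as a function of $U/L>1$ and $\alpha$, is exactly
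$$\frac UL\cdot\frac{2-\alpha}{\alpha}.$$
This is $U/L$ times the information-theoretic exponent. For Massart noise of constant rate, the sample bound of Theorem 1.4 also nearly matches the lower bound in $d$. We do not know whether the exponent of $d$ in Theorem 1.3 can be made an absolute constant.

The ratio comes from the following inequality.

**Theorem 1.6** (Mass of a Wedge). *If $\mathcal D_x$ satisfies Item 1 of Definition 1.2 with $k=1$, then for all nonzero $u,v$ at angle $\theta$,*
$$\Pr[h_u(x)\ne h_v(x)]\ \ge\ 2LR\,\tan^{U/L}(\theta/4).$$

The exponent cannot be replaced by a smaller function of $U/L$ (Remark 6.4).

### 1.3 Overview of Techniques

**The wedge inequality.** Let $\langle w,x\rangle=0$ be the hyperplane bisecting the wedge, and weight each point by $1/|\langle w,x\rangle|$. By the density lower bound, points at distance between $s$ and $R$ from the hyperplane have total weight at least $2L\log(R/s)$. By averaging the upper bound over directions, we show that points outside the wedge have total weight at most about $2U\log(1/\theta)$. Once $s\ll\theta^{U/L}$, the wedge must supply the difference.

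**The algorithms.** For Tsybakov noise, we maintain an ellipsoid containing $w^*$. We show that it can be cut as long as a certain band around the current hyperplane has noticeable mass. This band contains a wedge, so Theorem 1.6 prevents early termination.

For Massart noise, we use the weighted form of the inequality. Under the weight $1/|\langle w,x\rangle|$, a thin wedge has *relative* mass about $1/\log(1/\theta)$, although its actual mass may be only $\theta^{U/L}$. Rejection sampling with this weight therefore produces a stream in which informative examples are common.

**The lower bound.** We build a marginal for which Theorem 1.6 is nearly tight by pulling Gaussian points near a hyperplane toward the origin. Outside a thin wedge around that hyperplane, we hide the target by moment matching. An efficient SQ learner must then rely on the few examples inside the wedge.

### 1.4 Related Work

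The closest work is [DKKTZ20]. For $k=2$, there are polynomial-time algorithms for Massart noise [DKTZ20a] and for Tsybakov noise with $\alpha>1/3$ [ZL21, LZ24], and a quasi-polynomial algorithm for all $\alpha$ [DKTZ20b]. Localization methods rely on a linear lower bound on the mass of wedges [BL13, ABL17], which fails for $k=1$. Under one-dimensional assumptions, gradient descent reaches error $\widetilde O(\sqrt{\mathrm{OPT}})$ [FCG21], which does not identify $f$. Polynomial regression [KKMS08] has an exponent of $d$ that grows with $1/\epsilon$.

We borrow the following ideas.

- Our cuts build on the reweighting certificates of [DKTZ20b, CKMY20, DKKTZ20]. Cohen [Coh97] used the ellipsoid method for random classification noise.
- Section 5 uses the LeakyReLU loss as in [DGT19] and continuous exponential weights as in [HAK07]. Division by $|\langle w,x\rangle|$ appears in the perspective projection of [DKKTZ20] and in the large-margin algorithms of [CKST24, DZ24].
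- Lemma 3.1 is a weighted version of the classical backprojection formula for the Radon transform.
- Section 6 follows the hidden-direction method [DKS17] and a counting argument as in [Szo09]. Embedding a moment-matched biased halfspace in a homogeneous one is due to [DKKTZ22].

### 1.5 Structure of This Paper

Section 2 contains preliminaries, and Section 3 proves the wedge inequality. Sections 4 and 5 give the two algorithms. Section 6 proves the lower bound.

## 2 Preliminaries

We assume $d\ge2$ and count arithmetic operations on real numbers. We write $\mathbb B$ for the Euclidean unit ball, $\theta(u,v)$ for the angle between two vectors, and $\varphi$ for the standard normal density. Let $\zeta(x)=1-2\eta(x)$, so that $\mathbf E[y\mid x]=\zeta(x)f(x)$.

Definition 1.2 with $k=1$ implies $\mathbf E\|x\|_2\le3\beta\sqrt d$ and $8U\beta\ge1$. Set $\nu=(2A)^{-(1-\alpha)/\alpha}$ for Tsybakov noise and $\nu=1-2\eta$ for Massart noise. In both cases $\nu\le1$. The next two standard facts are proved in Appendix A.

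**Fact 2.1.** *For every $\phi:\mathbb R^d\to[0,1]$, we have $\mathbf E[\zeta\phi]\ge\nu\,(\mathbf E\phi)^{1/\alpha}$.*

**Fact 2.2.** *Let $\mathcal D_x$ be $(1,L,R,U,\beta)$-well-behaved, let $\epsilon\le\nu/4$, and set $\theta_\epsilon=\epsilon/(8U\beta\log(2e/\epsilon))$. Suppose $w\neq0$ and $\sin\theta(w,w^*)\le\theta_\epsilon$. Then one of $h_w,h_{-w}$ is $\epsilon$-close to $f$, and $O(\nu^{-2}\log(1/\delta))$ samples identify it with probability $1-\delta$.*

In both upper bounds we may assume $\epsilon\le\nu/4$.

An SQ algorithm accesses $\mathcal D$ through the oracle $\mathrm{VSTAT}(n)$ [FGRVX17]. Given a query $q(x,y)\in[0,1]$ with mean $p$, the oracle returns a number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. This is the accuracy provided by $n$ samples.

## 3 Wedges from One-Dimensional Projections

In this section we prove Theorem 1.6. The main step is to bound the weighted mass outside a wedge.

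**Lemma 3.1.** *Suppose every one-dimensional projection of $\mathcal D_x$ has density at most $U$. Let $X,Y$ be the coordinates of $x$ along two orthonormal vectors. Then for every $t>0$,*
$$\mathbf E\left[\frac{\mathbb 1\{|X|>t|Y|\}}{|X|}\right]\le2U\,\mathrm{arsinh}(1/t).$$

*Proof.* The variable $X-rY$ has density at most $U/\sqrt{1+r^2}$. Hence, for every $\lambda>0$,
$$\mathbf E\left[\frac1{2\lambda}\int_{|r|>t}\mathbb 1\{|X-rY|\le\lambda\}\frac{dr}{|r|}\right]\le\int_{|r|>t}\frac{U\,dr}{|r|\sqrt{1+r^2}}=2U\,\mathrm{arsinh}(1/t).$$
Suppose $|X|>t|Y|>0$. For small $\lambda$, the inner integral runs over the interval of length $2\lambda/|Y|$ centered at $X/Y$. The quantity in brackets therefore tends to $1/|X|$ as $\lambda\to0$. Since $Y\ne0$ almost surely, Fatou's lemma gives the claim. ∎

*Proof of Theorem 1.6.* The cases $\theta\in\{0,\pi\}$ are trivial, since $2LR\le1$. Otherwise, take $u,v$ to be unit vectors, and let $X,Y$ be the coordinates in the directions of $u+v$ and $u-v$. Up to a null set, the disagreement region is $\{|X|\le t|Y|\}$ with $t=\tan(\theta/2)$. Call its mass $m$.

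For $0<s\le R$, the density lower bound and Lemma 3.1 give
$$2L\Big(1+\log\frac Rs\Big)\le\mathbf E\left[\frac1{\max(|X|,s)}\right]\le\frac ms+2U\,\mathrm{arsinh}(1/t).$$
Choose $s=R\,e^{-\kappa\,\mathrm{arsinh}(1/t)}=R\tan^\kappa(\theta/4)$. Then $2L\log(R/s)$ cancels the last term, leaving $m\ge2Ls$. ∎

## 4 Efficiently Learning with Tsybakov Noise

We obtain Theorem 1.3 by combining Theorem 1.6 with the following subroutine.

**Proposition 4.1.** *Let $K=15d^3$ and $m,\gamma\in(0,1)$. There is an algorithm that draws $d^{5+4/\alpha}m^{-(2-\alpha)/\alpha}\cdot O_{\alpha,A}(\mathrm{polylog}(d/(m\gamma\delta)))$ samples and runs in sample-polynomial time. With probability $1-\delta$, it returns $w$ with $\|w\|_2\le2$ and*
$$\Pr\Big[K|\langle w,x\rangle|\le|\langle w^*-w,x\rangle|\ \text{ and }\ |\langle w^*,x\rangle|>2\gamma\|x\|_2\Big]\le m.\tag{1}$$

### 4.1 Intuition and Roadmap of the Proof

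We keep an ellipsoid $E=w+M\mathbb B$ containing $w^*$. Its half-width in direction $a$ is $\|a\|_E=\|M^\top a\|_2$. Define the band and the normalized example by
$$S=\{x:\ K|\langle w,x\rangle|\le\|x\|_E,\ \ \gamma\|x\|_2<\|x\|_E\},\qquad z=x/\|x\|_E.$$
The vector $g=\mathbf E[\mathbb 1_S\,y\,z]$ has nonnegative inner product with $w^*$, so it is a natural direction in which to cut $E$.

This cut can fail in two ways: $g$ may correlate too well with $w$, or $g$ may be tiny. In both cases we find a direction in which $E$ is wide but $w^*$ is almost zero, and we cut there. In the first case the direction comes from label-weighted second moments of the band. In the second it comes from unlabeled second moments.

The ellipsoid update is standard.

**Fact 4.2** (Shallow Cuts; see [GLS88, Chapter 3]). *For $a\ne0$, the set $\{u\in E:\langle a,u-w\rangle\ge-\|a\|_E/(2d)\}$ is contained in an explicit ellipsoid of volume at most $e^{-1/(16d)}\mathrm{vol}(E)$.*

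For $E=\mathbb B$, $a=e_1$, and $t=1/(2d)$, one can take the ellipsoid $\|u\|_2^2+t(u_1+t)(u_1-1)\le1$.

### 4.2 Computing a Cut

For $i\in[d]$, define
$$a_i=\mathbf E\big[\mathbb 1_S\;y\,K\langle w,z\rangle\,(M^\top z)_i\;z\big],\qquad b_i=\mathbf E\big[\mathbb 1_S\,(M^\top z)_i\;z\big].$$
We measure estimation error in the norm $\|a\|_*^2=\|a\|_E^2+K^2\langle w,a\rangle^2+\gamma^2\|a\|_2^2$. On $S$ we have $\|z\|_*\le\sqrt3$ and $|\langle w^*,z\rangle|\le2$.

**Algorithm 1.** Start from $E=2\mathbb B$. In each round, use fresh samples to choose a cut as follows, and update $E$ by Fact 4.2.

1. If $\|w\|_2>2$, cut with $-w$ and end the round.
2. Estimate $p=\Pr[S]$ by $\hat p$, within $\max(p,m)/8$. If $\hat p\le m/2$, return $w$.
3. Set $\tau=\nu\,(\hat p/(32d^2))^{1/\alpha}$ and $\lambda=\tau/(12d)$. Compute estimates $\hat g,\hat a_i,\hat b_i$ with $\|\cdot\|_*$-error at most $\lambda$. Let $G=\|\hat g\|_E$ and $Z=\langle\hat g,w\rangle$.
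4. Use the first case that applies:
   - (a) If $Z>\max(G,\tau)/(4d)$, cut with the $\hat a_i$ of largest $E$-norm.
   - (b) If $G\ge\tau$, cut with $\hat g$.
   - (c) Otherwise, cut with the $\hat b_i$ of largest $E$-norm.

   In (a) and (c), negate the vector if necessary so that its inner product with $w$ is nonpositive.

Let $\lambda_0$ be the value of $\lambda$ at $\hat p=m/2$. Let $\mathbb B^*$ be the ball of radius $r=\gamma\lambda_0/2$ around $w^*$.

**Lemma 4.3.** *Suppose $w^*\in E$ and the estimates are accurate. Then the chosen cut $a$ is nonzero, and $\langle a,u-w\rangle\ge-\|a\|_E/(2d)$ for all $u\in\mathbb B^*$.*

*Proof.* Step 1 is valid because $\|u\|_2\le2$. In Step 4 we have $\hat p/2\le p\le2\hat p$ and $\lambda_0\le\lambda\le\hat p/(384d^3)$.

Let $v$ be one of $g,a_i,b_i$, and let $e=\hat v-v$. Then $|\langle e,w^*\rangle|\le|\langle e,w\rangle|+\|e\|_E\le2\lambda$. Also $\|\hat v\|_2\le\|\hat v\|_*/\gamma\le2/\gamma$. Therefore
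$$|\langle\hat v,u\rangle-\langle v,w^*\rangle|\le3\lambda\qquad\text{for all }u\in\mathbb B^*.\tag{2}$$
Put $\sigma=\langle g,w^*\rangle=\mathbf E[\mathbb 1_S\,\zeta\,|\langle w^*,z\rangle|]$. By (2) and $w^*\in E$,
$$0\le\sigma\le Z+G+3\lambda.\tag{3}$$
In cases (a) and (c), the choice of sign makes it enough to show $a\neq0$ and $|\langle a,u\rangle|\le\|a\|_E/(2d)$.

*Case (a).* Here $G<4dZ$ and $\lambda<Z/3$. On $S$, the factor $K\langle w,z\rangle(M^\top z)_i$ lies in $[-1,1]$, so $|\langle a_i,w^*\rangle|\le\sigma$. By (2) and (3),
$$|\langle a,u\rangle|\le Z+G+6\lambda\le6dZ.$$
Since $M^\top z$ is a unit vector, $\sum_i(M^\top a_i)_i=K\langle g,w\rangle\ge KZ-\lambda$. Hence $\|a\|_E\ge(KZ-\lambda)/d-\lambda\ge14d^2Z$, which suffices.

*Case (b).* Here $Z\le G/(4d)$ and $3\lambda\le G/(4d)$. By (2) and (3), $\langle\hat g,u-w\rangle\ge-3\lambda-Z\ge-G/(2d)$.

*Case (c).* Here $G<\tau$ and $Z\le\tau/(4d)$, so $\sigma\le2\tau$. Fact 2.1 with $\phi=\mathbb 1_S|\langle w^*,z\rangle|/2$ gives $\mathbf E\phi\le(\tau/\nu)^\alpha=\hat p/(32d^2)$. Thus
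$$|\langle a,u\rangle|\le2\,\mathbf E\phi+3\lambda\le\hat p/(8d^2).$$
Since $\sum_i(M^\top b_i)_i=p$, we have $\|a\|_E\ge p/d-\lambda\ge\hat p/(4d)$, which suffices. ∎

*Proof of Proposition 4.1.* By Lemma 4.3, the ellipsoid always contains $\mathbb B^*$. By Fact 4.2, the algorithm stops within $T=O(d^2\log(2/r))$ rounds, and at that time $p\le m$.

A point in the event of (1) satisfies $K|\langle w,x\rangle|\le\|x\|_E$. It then also satisfies $2\gamma\|x\|_2<|\langle w^*,x\rangle|\le2\|x\|_E$. So it lies in $S$, which proves (1).

Step 2 uses $O(\log(T/\delta)/m)$ samples. For Step 3, work in a basis that is orthonormal for $\|\cdot\|_*$. Each coordinate to be estimated is the mean of a function bounded in absolute value by $\sqrt3\cdot\mathbb 1_S$. By Bernstein's inequality, $O(d\hat p\lambda^{-2}\log(dT/\delta))$ samples estimate all coordinates within $\lambda/\sqrt d$. Since $\hat p>m/2$,
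$$d\hat p\lambda^{-2}=O_{\alpha,A}\big(d^{3+4/\alpha}m^{-(2-\alpha)/\alpha}\big).$$
Summing over the rounds gives the sample bound. ∎

The same estimates can be obtained from $\mathrm{VSTAT}(O(1/m+d\hat p\lambda^{-2}))$ by querying positive and negative parts separately. Algorithm 1 is therefore an SQ algorithm with $O(d^2T)$ queries.

### 4.3 Proof of Theorem 1.3

Apply Proposition 4.1 with
$$m=\frac{LR}2\Big(\frac{\theta_\epsilon}{8K}\Big)^\kappa,\qquad\gamma=\frac{m^2}{48U\beta\sqrt d}.$$
By Markov's inequality, $\|x\|_2\le6\beta\sqrt d/m$ except with probability $m/2$. The density upper bound then gives $\Pr[|\langle w^*,x\rangle|\le2\gamma\|x\|_2]\le m$. So the set
$$F=\{x:\ K|\langle w,x\rangle|\le|\langle w^*-w,x\rangle|\}$$
has mass at most $2m<1$. In particular, $w\ne0$.

Suppose $\sin\theta(w,w^*)>\theta_\epsilon$, and let $w'=w+(w^*-w)/K$. Then $0<\|w'\|_2\le2$ and
$$\theta(w,w')\ge\sin\theta(w,w')=\frac{\sin\theta(w,w^*)}{K\|w'\|_2}>\frac{\theta_\epsilon}{2K}.$$
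The disagreement region of $h_w$ and $h_{w'}$ lies in $F$. By Theorem 1.6, its mass is at least $4m$, a contradiction. Hence $\sin\theta(w,w^*)\le\theta_\epsilon$, and Fact 2.2 completes the proof. ∎

## 5 A More Efficient Algorithm for Massart Noise

In this section $\nu=1-2\eta$. We prove the following.

**Proposition 5.1.** *In the setting of Theorem 1.4, let $\theta_0\in(0,1)$. For a large absolute constant $C$, set*
$$K=\frac{C\kappa^2}{\nu^2}\log\frac{2\kappa}{\nu\theta_0},\qquad s=\frac Re\Big(\frac{\theta_0}{6K}\Big)^\kappa.$$
*There is an algorithm that draws $n=d/(\nu^2Ls)$ samples, up to a logarithmic factor, and runs in sample-polynomial time. With probability $3/4$, it returns a unit vector $\hat w$ with $\sin\theta(\hat w,w^*)\le\theta_0$.*

### 5.1 Intuition and Roadmap of the Proof

In Section 4, the factor $K=15d^3$ was raised to the power $\kappa$. Here $K$ does not depend on $d$. We replace the ellipsoid by a log-concave distribution on weight vectors and track its log-density at $w^*$.

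Call $x$ *informative* for $\hat w$ if $|\langle w^*,x\rangle|\ge K|\langle\hat w,x\rangle|$. In expectation, an informative example raises the log-density by $\Omega(\nu^2)$, and any other example lowers it by at most $1/K$. We therefore need informative examples to be common among those we use. To arrange this, we accept $x$ with probability
$$\omega_{\hat w}(x)=\frac{s}{|\langle\hat w,x\rangle|}\,\mathbb 1\{s\le|\langle\hat w,x\rangle|\le R\}.$$

### 5.2 Exponential Weights with Rejection Sampling

**Lemma 5.2.** *Every unit vector $\hat w$ satisfies $\mathbf E[\omega_{\hat w}]\le2Us\log(R/s)$. If $\sin\theta(\hat w,w^*)>\theta_0$, then also*
$$\mathbf E\big[\omega_{\hat w}(x)\,\mathbb 1\{x\text{ is informative}\}\big]\ge2Ls.$$

*Proof.* The density bounds give $2Ls\log(R/s)\le\mathbf E[\omega_{\hat w}]\le2Us\log(R/s)$.

Let $X=\langle\hat w,x\rangle$, and let $Y$ be the orthogonal coordinate in $\mathrm{span}(\hat w,w^*)$. Put $t=\theta_0/(2K)$. If $|X|\le t|Y|$, then $|\langle w^*,x\rangle|\ge\theta_0|Y|-|X|\ge K|X|$, so $x$ is informative. By Lemma 3.1 and $\mathrm{arsinh}(1/t)\le\log(3/t)$, the required expectation is at least
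$$2Ls\log(R/s)-2Us\log(6K/\theta_0)=2Ls.\qquad∎$$

Let $\ell(r)=r-\frac\nu2|r|$. This function is concave and $3/2$-Lipschitz. We use Borell's lemma [Bor74]: a log-concave real random variable $X$ satisfies $\Pr[|X|>t\,\mathbf E|X|]\le2e^{-\Omega(t)}$.

**Claim 5.3.** *There is an absolute constant $c_0\in(0,1)$ such that every log-concave $X$ with $\mathbf E|X|\le c_0\nu$ satisfies*
$$\log\mathbf Ee^{\ell(X)}\le\mathbf EX-\tfrac\nu4\,\mathbf E|X|.$$

*Proof.* For small $c_0$, Borell's lemma gives $\mathbf E[X^2e^{3|X|/2}]=O((\mathbf E|X|)^2)$. Since $e^a\le1+a+a^2e^{|a|}$,
$$\mathbf Ee^{\ell(X)}\le1+\mathbf EX-\tfrac\nu2\,\mathbf E|X|+O\big((\mathbf E|X|)^2\big).$$
The last term is at most $\frac\nu4\mathbf E|X|$ when $c_0$ is small enough. ∎

**Algorithm 2.** Set $\Phi_0=0$. For $t=1,\dots,n$:

1. Let $\mu_t$ have density proportional to $e^{\Phi_{t-1}}$ on $\mathbb B$. Write $\bar w_t$ for its mean, and let $D_t(x)=\mathbf E_{u\sim\mu_t}|\langle u,x\rangle|$.
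2. Compute $w_t\in\mathbb B$ and a function $\widetilde D_t$ such that, for all $x$ and an absolute constant $C_1$,
$$|\langle w_t-\bar w_t,x\rangle|\le\tfrac\nu8D_t(x),\qquad D_t(x)\le\widetilde D_t(x)\le C_1D_t(x).$$
Let $\hat w_t=w_t/\|w_t\|_2$, or any unit vector if $w_t=0$.
3. Draw $(x,y)$ and accept it with probability $\omega_{\hat w_t}(x)$. If it is rejected, set $g_t=0$. Otherwise set
$$g_t=\frac{y\,x}{\max\{K|\langle\hat w_t,x\rangle|,\ \widetilde D_t(x)/(c_0\nu)\}}.$$
4. Set $\Phi_t(u)=\Phi_{t-1}(u)+\ell(\langle g_t,u\rangle)$.

Return $\hat w_t$ for a uniformly random $t\in[n]$.

*Proof of Proposition 5.1.* **Implementation.** Every $\Phi_t$ is concave and $\Lambda$-Lipschitz, where $\Lambda=\frac32\sum_t\|g_t\|_2$. Since $\|g_t\|_2\le\|x\|_2/s$, we have $\mathbf E\Lambda\le9n\beta\sqrt d/(2s)$.

For such a function, one can sample $\mu_t$ within total variation distance $\delta'$ using $\mathrm{poly}(d,\Lambda,1/\delta')$ evaluations and operations [LV07]. Let $\Sigma=\mathbf E_{\mu_t}[uu^\top]$. By Borell's lemma, $D_t(x)=\Theta(\sqrt{x^\top\Sigma x})$. So the empirical mean and second-moment matrix of $\mathrm{poly}(n,d,1/\nu)$ draws from $\mu_t$ provide $w_t$ and $\widetilde D_t$. These draws use no examples from $\mathcal D$.

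With probability at least $19/20$, all these computations succeed within a polynomial time budget. In the analysis, we replace any failed computation by exact values.

**Potential.** Define
$$\Psi_t=\Phi_t(w^*)-\log\mathbf E_{u\sim\mathrm{Unif}(\mathbb B)}e^{\Phi_t(u)},$$
so that $\Psi_0=0$. For $r\in(0,1]$, the ball $(1-r)w^*+r\mathbb B$ lies in $\mathbb B$ and within distance $2r$ of $w^*$. Hence $\Psi_n\le2r\Lambda+d\log(1/r)$. Taking $1/r=1+9n\beta\sqrt d/s$ gives
$$\mathbf E\Psi_n\le1+d\log(1+9n\beta\sqrt d/s).\tag{4}$$

**Progress.** A rejected example leaves $\Psi$ unchanged. For an accepted one, $D_t(g_t)\le c_0\nu$ and $|\langle g_t,w_t\rangle|\le1/K$. By Claim 5.3 and Step 2,
$$\Psi_t-\Psi_{t-1}=\ell(\langle g_t,w^*\rangle)-\log\mathbf E_{\mu_t}e^{\ell(\langle g_t,u\rangle)}\ \ge\ \ell(\langle g_t,w^*\rangle)+\frac\nu8D_t(g_t)-\frac1K.$$
Given $x$, the first term on the right has expectation $(\zeta(x)-\nu/2)|\langle g_t,w^*\rangle|\ge\frac\nu2|\langle g_t,w^*\rangle|$ over $y$.

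Suppose $x$ is informative. Depending on which term attains the maximum in Step 3, either $|\langle g_t,w^*\rangle|\ge1$ or $D_t(g_t)\ge c_0\nu/C_1$. In both cases, the first two terms contribute at least $c_1\nu^2$ in expectation, where $c_1=c_0/(8C_1)$. By Lemma 5.2,
$$\mathbf E[\Psi_t-\Psi_{t-1}]\ge2c_1\nu^2Ls\,\Pr[\sin\theta(\hat w_t,w^*)>\theta_0]-\frac{2Us\log(R/s)}K.$$
Summing over $t$, the output satisfies
$$\Pr[\sin\theta(\hat w,w^*)>\theta_0]\le\frac{\kappa\log(R/s)}{c_1\nu^2K}+\frac{\mathbf E\Psi_n}{2c_1\nu^2Ls\,n}.$$
Since $\log(R/s)=1+\kappa\log(6K/\theta_0)$, the first term is at most $1/10$ for large $C$. By (4), the second is at most $1/10$ for the stated $n$. The total failure probability is at most $1/4$. ∎

### 5.3 Proof of Theorem 1.4

Run Algorithm 2 independently $O(\log(1/\delta))$ times with $\theta_0=\theta_\epsilon/3$. The function $\sin\theta(\cdot,\cdot)$ is a metric on lines through the origin. With probability $1-\delta/2$, a majority of the outputs are within $\theta_0$ of $w^*$ in this metric.

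Choose an output that is within $2\theta_0$ of a majority of the outputs. It is within $\theta_\epsilon$ of $w^*$, so Fact 2.2 applies. Substituting the values of $K$ and $s$ gives the sample bound. ∎

## 6 A Matching Statistical Query Lower Bound

**Theorem 6.1** (SQ Lower Bound). *For all $1<\kappa_0<\kappa$, there are $L,R,U,\beta$ with $U/L=\kappa$ such that the following holds. Fix $\alpha\in(0,1]$ and $c\in(0,1/2)$. Let the noise be $(\alpha,\,2\cdot16^{\alpha/(1-\alpha)})$-Tsybakov if $\alpha<1$, and $3/8$-Massart if $\alpha=1$. Let $\epsilon$ be sufficiently small, let $d\ge\epsilon^{-c}$, and let*
$$n\le d^{1-c}\,\epsilon^{-\kappa_0(2-\alpha)/\alpha}.$$
*Suppose an algorithm with access to $\mathrm{VSTAT}(n)$ outputs an $\epsilon$-close hypothesis with probability $2/3$ on every such instance with an isotropic $(1,L,R,U,\beta)$-well-behaved marginal. Then it makes $2^{\Omega(d^c)}$ queries. This holds even if it knows the marginal and may output any Boolean function.*

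Implied constants in this section may depend on $\kappa_0,\kappa,\alpha,c$.

### 6.1 Intuition and Roadmap of the Proof

Take a standard Gaussian point $(\xi,z)\in\mathbb R\times\mathbb R^{d-1}$, and multiply both the point and its probability weight by a factor $\rho(\xi)\le1$. The two changes cancel in the density at zero of every one-dimensional projection. With $\rho(\xi)$ proportional to $|\xi|^{\kappa_0-1}$ near zero, the mass of $\{|\xi|<\theta\}$ drops to $O(\theta^{\kappa_0})$.

Section 6.2 shows that, after averaging over several scales, the projected densities near zero drop only by a factor of about $\kappa_0$. Section 6.3 chooses labels whose low-degree moments reveal the target only on $\{|\xi|<\theta\}$. Section 6.4 derives the query bound.

### 6.2 The Hard Marginal

**Proposition 6.2.** *For all $1<\kappa_0<\kappa$, there are $L,R,U,\beta$ with $U/L=\kappa$ such that the following holds for every $\theta\in(0,1/2]$. There are random variables $\xi\in\mathbb R$ and $\rho>0$, and scalars $\lambda_1,\lambda_2>0$, such that:*

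1. *For independent $z\sim\mathcal N(0,I_{d-1})$, the vector $x=\rho\cdot(\lambda_1\xi,\lambda_2z)$ is isotropic and $(1,L,R,U,\beta)$-well-behaved.*
2. *$0<\Pr[|\xi|<\theta]=O(\theta^{\kappa_0})$ and $\Pr[\theta\le\xi\le2\theta]=\Omega(\theta)$.*

For $r\in(0,1)$, let $\rho_r(\xi)=\min\{1,|\xi/r|^{\kappa_0-1}\}$. Let $Q_r$ be the image of the measure $\rho_r(\xi)\varphi(\xi)d\xi\otimes\mathcal N(0,I_{d-1})$ under $(\xi,z)\mapsto\rho_r(\xi)\cdot(\xi,z)$.

Consider a unit direction whose first coordinate is $a$ and whose remaining coordinates have norm $s$. By symmetry, we may take $a\ge0$. Bounds on densities pass to weak limits, so we may assume $a,s>0$. The projection of $Q_r$ in this direction has the even density
$$p_r(t)=\int\varphi(\xi)\,\frac1s\,\varphi\Big(\frac{\psi(\xi)}s\Big)\,d\xi,\qquad\text{where }\ \psi(\xi)=a\xi-\frac t{\rho_r(\xi)}.\tag{5}$$
In the next lemma, $o(1)$ refers to $H\to\infty$ and is uniform in $a,s,r,t$.

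**Lemma 6.3.** *Let $t\ge0$.*

1. *We always have $p_r(t)\le\varphi(0)$.*
2. *Suppose $r\le1/H$ and $t\le4^{-\kappa_0}r$, and put $\xi_0=(t\,r^{\kappa_0-1})^{1/\kappa_0}$. If $\xi_0\notin(s/H,\,Hs)$, then $p_r(t)\ge(1-o(1))\,\varphi(0)/\kappa_0$.*

*Proof.* For Item 1, we show that $\{\xi\ne0:|\psi(\xi)|\le l\}$ has diameter at most $2l/a$. Take $\xi<\xi'$ in this set.

- If $|\xi'|\ge|\xi|$, then $\rho_r(\xi')\ge\rho_r(\xi)$, so $a(\xi'-\xi)\le\psi(\xi')-\psi(\xi)\le2l$.
- Otherwise $\xi<0$, and $a(\xi'-\xi)\le2a|\xi|\le2|\psi(\xi)|\le2l$.

The Gaussian measure of this set is therefore at most that of $\{|a\xi|\le l\}$. Integrating over the level sets of $\varphi(\psi/s)$ in (5) gives
$$p_r(t)\le\int\varphi(\xi)\,\frac1s\,\varphi(a\xi/s)\,d\xi=\varphi(0).$$

For Item 2, note that $\xi_0\le r/4$ and $\xi_0\,\rho_r(\xi_0)=t$.

First suppose $\xi_0\le s/H$. For $|\xi|\ge s/H$ we have $t/\rho_r(\xi)\le\xi_0$, so $|\psi(\xi)|\le a|\xi|+s/H$. Substituting $\xi=su$,
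$$p_r(t)\ge\int_{|u|\ge1/H}\varphi(su)\,\varphi\big(a|u|+\tfrac1H\big)\,du\ge\varphi(0)\int_{|u|\ge1/H}\varphi\big(|u|+\tfrac1H\big)\,du=(1-o(1))\,\varphi(0).$$

Now suppose $\xi_0\ge Hs$. Then $s\le1/H$ and $a\ge1/2$, so $\psi$ has the root $\xi_1=a^{-1/\kappa_0}\xi_0\in[\xi_0,r/2]$. On the interval $|\xi-\xi_1|\le s\sqrt H$, we have $|\xi/\xi_1-1|\le H^{-1/2}$. This interval thus lies in $(0,r)$, and on it
$$0<\psi'(\xi)=a\big(1+(\kappa_0-1)(\xi_1/\xi)^{\kappa_0}\big)\le\kappa_1,\qquad\text{where }\kappa_1=(1+o(1))\kappa_0.$$
Therefore
$$p_r(t)\ge\varphi(r)\int_{|u|\le\sqrt H}\varphi(\kappa_1u)\,du=(1-o(1))\,\varphi(0)/\kappa_0.\qquad∎$$

*Proof of Proposition 6.2.* Let $H$ be a large integer, and set $r_j=H^{-2\kappa_0j/(\kappa_0-1)}$ for $j\in[H]$. Let $Q$ be the average of the measures $Q_{r_j}$.

The value of $\xi_0$ for $r_j$ is $t^{1/\kappa_0}H^{-2j}$, so at most one $j$ has $\xi_0\in(s/H,Hs)$. By Lemma 6.3, every projection of $Q$ has density at most $\varphi(0)$. It also has density at least $(1-o(1))\varphi(0)/\kappa_0$ on $|t|\le4^{-\kappa_0}r_H$.

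Add to $Q$ a component of mass $\theta/H$, in which $\rho=1$ and $\xi$ is uniform on $\{\theta\le|\xi|\le2\theta\}$. This increases each projected density by at most
$$\frac\theta H\min\Big\{\frac1{2\theta a},\frac{\varphi(0)}s\Big\}\le\frac1H.$$
The total mass is $1+o(1)$, and we normalize it to $1$.

By symmetry, the choices $\lambda_1=\mathbf E[\rho^2\xi^2]^{-1/2}$ and $\lambda_2=\mathbf E[\rho^2]^{-1/2}$ make $x$ isotropic. Both scalars are $1+o(1)$, uniformly in $\theta$ and $d$. So with $R=4^{-\kappa_0}r_H/2$, the ratio of the two density bounds is $(1+o(1))\kappa_0$. Fix $H$ so that this ratio is at most $\kappa$. Let $L$ be the lower bound, and set $U=\kappa L$.

Since $\rho_r\le1$, the projections of $Q$ have tails dominated by those of a standard Gaussian. The extra component has $|\xi|\le1$. Hence the tail condition holds with an absolute constant $\beta$.

Finally, $Q$ gives $\{|\xi|<\theta\}$ positive mass at most $r_H^{1-\kappa_0}\theta^{\kappa_0}$, and the extra component gives it none. The extra component gives $\{\theta\le\xi\le2\theta\}$ mass $\theta/(2H)$. This proves Item 2. ∎

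**Remark 6.4** (Sharpness of Theorem 1.6). Without the extra component, we get a single distribution with $\Pr[|\xi|<t]=O(t^{\kappa_0})$ for all $t>0$. Under it, the halfspaces with normals $e_1$ and $e_1+\theta e_2$ disagree on mass $O(\mathbf E|\theta z_1|^{\kappa_0})=O(\theta^{\kappa_0})$. Here $\kappa_0$ can be arbitrarily close to $U/L$.

### 6.3 The Hard Labels

Let $\mathrm{He}_j$ denote the orthonormal Hermite polynomials. We need a qualitative version of the moment matching in [DKKTZ22].

**Lemma 6.5.** *For every $J$, there is $B\ge1$ such that for all $b\ge B$ some function $G_b$ has the following properties. It equals $-1/2$ on $(-\infty,-b)$, takes values in $[1/4,3/4]$ on $[-b,\infty)$, and is orthogonal to $\mathrm{He}_1,\dots,\mathrm{He}_J$ under $\mathcal N(0,1)$.*

*Proof.* Take $G_b(t)=\frac12-\mathbb 1\{t<-b\}+P_b(t)\,\mathbb 1\{|t|\le1\}$, where $P_b$ is the polynomial of degree at most $J$ solving
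$$\int_{-1}^1P_b(t)\,t^j\varphi(t)\,dt=\int_{-\infty}^{-b}t^j\varphi(t)\,dt\qquad(0\le j\le J).$$
The matrix of this linear system is positive definite and independent of $b$. The right-hand side tends to zero as $b\to\infty$. So $|P_b|\le1/4$ on $[-1,1]$ for all large $b$. ∎

The hypotheses of Theorem 6.1 give $n\le d^{O(1)}$. Fix a constant $J$ with $d^{-J/4}\le1/(32n)$, and take $B$ from Lemma 6.5. Use the marginal of Proposition 6.2 with $\theta=C\epsilon$, for a large constant $C$.

Write $\pi_0=\Pr[|\xi|<\theta]$ and $\zeta_0=\frac14\pi_0^{(1-\alpha)/\alpha}$. Define
$$F(\xi,t)=\begin{cases}\zeta_0\,\mathrm{sign}(t+B\xi/\theta)&\text{if }|\xi|<\theta,\\ \mathrm{sign}(\xi)\,G_{B|\xi|/\theta}\big(\mathrm{sign}(\xi)\,t\big)&\text{if }|\xi|\ge\theta.\end{cases}$$
For a unit vector $v\in\mathbb R^{d-1}$, let $\mathcal D_v$ be the distribution in which, given $(\xi,\rho,z)$, the label has mean $m_v=F(\xi,\langle v,z\rangle)$. Almost surely, the sign of $m_v$ is
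$$f_v(x)=\mathrm{sign}(\langle v,z\rangle+B\xi/\theta).$$
This is a homogeneous halfspace in $x$, because $\rho>0$.

**Claim 6.6.** *The distribution $\mathcal D_v$ satisfies the noise condition of Theorem 6.1 with target $f_v$. Moreover, if $\langle v,v'\rangle\le1/2$, then $\Pr[f_v\ne f_{v'}]>2\epsilon$.*

*Proof.* We have $\zeta(x)=\mathbf E[\,|m_v|\mid x]\ge\zeta_0$. For $\alpha=1$, this is the $3/8$-Massart condition.

Let $\alpha<1$. Since $\zeta(x)\ge\frac14\Pr[|\xi|\ge\theta\mid x]$, Markov's inequality gives $\Pr[\zeta<1/8]\le2\pi_0$. Consequently, $\Pr[\zeta\le2t]$ is:

- zero if $2t<\zeta_0$;
- at most $2\pi_0\le2(8t)^{\alpha/(1-\alpha)}$ if $\zeta_0\le2t<1/8$;
- at most $1\le(16t)^{\alpha/(1-\alpha)}$ if $2t\ge1/8$.

This is the required Tsybakov condition.

For the second statement, write $v'=av+\sqrt{1-a^2}\,v^\perp$, where $a\le1/2$ and $v^\perp$ is a unit vector orthogonal to $v$. Consider the event
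$$\theta\le\xi\le2\theta,\qquad-3B\le\langle v,z\rangle<-2B,\qquad\langle v^\perp,z\rangle\ge2B.$$
On it, $f_v=-1$. Also $\langle v',z\rangle\ge0$, so $f_{v'}=1$. The event has probability $\Omega(\theta)$, with a constant independent of $C$. This exceeds $2\epsilon$ when $C$ is large. ∎

### 6.4 Proof of Theorem 6.1

Draw $v$ uniformly from the unit sphere of $\mathbb R^{d-1}$. We use concentration on the sphere [Ver18, Theorem 5.1.4]: a $\Lambda$-Lipschitz function of $v$ deviates from its mean by more than $t$ with probability at most $2e^{-\Omega(dt^2/\Lambda^2)}$. Norms and inner products of functions are taken in $L^2$ of the law of $(\xi,\rho,z)$.

Fix a query $q(x,y)=q_0(x)+y\,q_1(x)$. Its mean under $\mathcal D_v$ is $p=\mathbf Eq_0+\langle m_v,q_1\rangle$. Since $|m_v|\le3/4$,
$$p(1-p)\ge\mathbf{Var}[q]\ge\mathbf E[(1-m_v^2)q_1^2]\ge\tfrac7{16}\|q_1\|^2.$$
The oracle may therefore err by $2\Delta$, where $\Delta=\|q_1\|/(4\sqrt n)$.

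Expand $F(\xi,t)=\sum_jF_j(\xi)\mathrm{He}_j(t)$, and let $W_j=\mathbf E[F_j(\xi)^2]$. Split $m_v=m_v^{\mathrm{low}}+m_v^{\mathrm{high}}$ into the terms with $j\le J$ and those with $j>J$. We have $\sum_jW_j\le1$. By Lemma 6.5, the functions $F_1,\dots,F_J$ vanish for $|\xi|\ge\theta$. Hence
$$\sum_{j=1}^JW_j\le\pi_0\zeta_0^2=O\big(\epsilon^{\kappa_0(2-\alpha)/\alpha}\big).\tag{6}$$
Recall also that $\mathbf E[\mathrm{He}_i(\langle v,z\rangle)\mathrm{He}_j(\langle v',z\rangle)]=\mathbb 1\{i=j\}\langle v,v'\rangle^j$.

**Low degrees.** We have
$$\|m_v^{\mathrm{low}}-m_{v'}^{\mathrm{low}}\|^2=\sum_{j=1}^J2W_j\big(1-\langle v,v'\rangle^j\big)\le J\,\|v-v'\|_2^2\sum_{j=1}^JW_j.$$
By (6) and the bound on $n$, the function $v\mapsto\langle m_v^{\mathrm{low}},q_1\rangle$ is $O(d^{(1-c)/2}\Delta)$-Lipschitz. It is therefore within $\Delta$ of its mean, except with probability $e^{-\Omega(d^c)}$.

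**High degrees.** Let $V=\{v:|\langle m_v^{\mathrm{high}},q_1\rangle|>\Delta\}$. Suppose $v_1,\dots,v_M\in V$ have pairwise inner products at most $d^{-1/4}$ in absolute value. For suitable signs, Cauchy–Schwarz gives
$$\frac{M^2}{16n}<\Big\|\sum_i\pm\,m_{v_i}^{\mathrm{high}}\Big\|^2\le M+M^2d^{-J/4}\le M+\frac{M^2}{32n}.$$
So $M<32n$. Taking a maximal such family covers $V$ by fewer than $32n$ sets of the form $\{v:|\langle v,v_i\rangle|>d^{-1/4}\}$. Thus $\Pr[v\in V]\le e^{-\Omega(\sqrt d)}$.

**Conclusion.** The answer $\mathbf Eq_0+\mathbf E_v\langle m_v^{\mathrm{low}},q_1\rangle$ does not depend on $v$. By the two bounds above, it is valid for $\mathcal D_v$ except with probability $e^{-\Omega(d^c)}$ over $v$. Let the oracle give this answer whenever it is valid.

Fix the random bits of an algorithm that makes at most $T$ queries, and run it on these answers. Its queries and its output $h$ do not depend on $v$. This run agrees with the real one except with probability $Te^{-\Omega(d^c)}$.

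By Claim 6.6, all vectors $v$ for which $h$ is $\epsilon$-close to $f_v$ lie in one cap $\{v:\langle v,v_0\rangle>1/2\}$, which has measure $e^{-\Omega(d)}$. The success probability is therefore at most $(T+1)e^{-\Omega(d^c)}$. This forces $T=2^{\Omega(d^c)}$. ∎

## Appendix A: Omitted Proofs from Section 2

*Proof of Fact 2.1.* The Massart case is immediate. In the Tsybakov case, letting $t\to0$ shows that $\zeta>0$ almost surely, and taking $t=1/2$ shows that $A\ge2^{\alpha/(1-\alpha)}$. For $0<t\le1/2$,
$$\mathbf E[\zeta\phi]\ge2t\,\mathbf E[\phi\,\mathbb 1\{\zeta>2t\}]\ge2t\big(\mathbf E\phi-At^{\alpha/(1-\alpha)}\big).$$
If $\mathbf E\phi>0$, take $t=(\mathbf E\phi/(2A))^{(1-\alpha)/\alpha}\le1/2$. ∎

*Proof of Fact 2.2.* Normalize $w$ and choose its sign so that $\|w-w^*\|_2\le2\theta_\epsilon$. If $h_w(x)\ne f(x)$, then $|\langle w^*,x\rangle|\le|\langle w-w^*,x\rangle|$.

Put $t=2\theta_\epsilon\beta\log(2e/\epsilon)$. The tail bound gives $\Pr[|\langle w-w^*,x\rangle|\ge t]\le\epsilon/2$. The density bound gives $\Pr[|\langle w^*,x\rangle|\le t]\le2Ut=\epsilon/2$. So $h_w$ is $\epsilon$-close to $f$.

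By Fact 2.1, $\mathbf E[y\,h_w(x)]\ge\mathbf E\zeta-2\epsilon\ge\nu/2$. Replacing $w$ by $-w$ negates this expectation. Estimating it within $\nu/4$ therefore identifies the correct sign. ∎
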